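# Mesh-Independent Convergence Rates for Implicit Level-Set Descent with Geometric Constraints and Region-Based Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In level-set shape optimisation, a forbidden region can be enforced by computing the $\mathrm H^1$ shape gradient among speed fields that vanish on it. We develop a convergence theory for this approach on Lipschitz feasible regions, for costs whose first variation is a bounded, piecewise Lipschitz density. Speeds are discretised with mesh size $h$, and shapes are evolved exactly. With an Armijo line search, the method can stall. If the boundary integral is averaged over the step instead, one obtains an implicit method whose steps always exist and never increase the cost. Near a unique, non-degenerate minimiser, $k$ unit steps reduce the cost error to $O(e^{-ck}+h)$ if the density jumps across the optimal boundary, and to $O(k^{-2}+h)$ if it vanishes there to first order. Both rates are attained. The iterates may change topology, and no uniform bound on their perimeter is needed. We also show that the constraint acts as a logarithmic barrier. The rates are global on fine meshes if the density is non-zero almost everywhere and the barrier excludes the other stationary shapes in the initial sublevel set. We verify this for a Chan–Vese problem with a two-valued image.

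**2020 Mathematics Subject Classification.** 49Q10, 65K10, 49M05, 26D10.

**Keywords and phrases:** Shape Optimisation, Geometric Constraints, Level-Set Method, Łojasiewicz Inequality, Topological Changes, Barrier Function

## Introduction

Consider the minimisation of a cost $J(\Omega)$ over subsets of a hold-all domain $D$ that avoid a forbidden region $B$. Kraft [15] compares four ways of building this constraint into a level-set descent method. In his experiments, the most robust one computes the $\mathrm H^1$ gradient among speed fields that vanish on $B$. He likens it to an interior-point method, and observes that forbidden regions can steer feasible iterates to the correct topology. His analysis concerns a single step. It leaves open whether the iteration converges, how fast, and to which shapes.

These questions are delicate for three reasons. Fronts form corners, merge and split, so the iterates do not lie in a manifold of shapes. The $\mathrm H^1$ gradient is smoothing and might overlook fine structure. Finally, a speed that vanishes on $B$ makes every contact with $B$ look stationary, whatever the sign of the multiplier.

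Our central tool, Theorem 3.3, is a gradient inequality that holds for *all* sets of finite perimeter. If the density of the shape derivative is Lipschitz and bounded away from zero on a connected Lipschitz set $V\subset D\setminus B$, it says that the constrained gradient $G$ satisfies
$$\min\big(\operatorname{vol}(V\cap\Omega),\ \operatorname{vol}(V\setminus\Omega)\big)\le C\,\|G\|_{\mathrm H^1}^2 .$$
This is true even if $V$ borders on $B$. We combine the inequality with an implicit step and a barrier estimate. The outcome is our main result, Theorem 5.3: linear or $O(k^{-2})$ convergence towards a non-degenerate minimiser, up to an error $O(h)$, with constants independent of the mesh.

Sobolev metrics for level-set speeds go back to Burger [6]. Cardaliaguet and Ley [7] prove that the energy decreases along a generalised flow for the Bernoulli problem. For $\mathrm W^{1,\infty}$ descent with fixed topology, Deckelnick, Herbert and Hinze [10] show that the shape derivative tends to zero. In the plane, they obtain subsequential convergence of the shapes under a Lipschitz bound on the deformations. Thresholding schemes, which do not propagate a front, are analysed in [8, 18], the latter using a Łojasiewicz inequality for normal graphs. We know of no earlier convergence rate for level-set descent with a Sobolev gradient that is valid through topological changes, with or without constraints.

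Several ingredients are borrowed. The implicit step combines the idea of a self-consistent speed field [14] with discrete gradients [16]. The gradient inequality uses Bogovskiĭ's operator [5] and the chaining technique for John domains [11]. Deriving rates from such an inequality is standard [3]. In finite dimensions, the link between singular metrics and barriers is studied in [1].

Our costs include segmentation models and source-control problems. They exclude perimeter terms and boundary conditions on the moving boundary. Each implicit step is a finite-dimensional nonlinear problem, and we do not estimate the work needed to solve it. For the explicit method of [15], we obtain local rates in terms of the accumulated step length. Example 6.2 shows that this length can stay bounded.

Section 1 sets up evolutions and costs, and Section 2 introduces the descent steps. The gradient inequality follows in Section 3, the barrier in Section 4 and the rates in Section 5. Section 6 contains examples.

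## 1. Background

We assume that $U=D\setminus B\subset\mathbb R^n$ is a bounded Lipschitz open set, and treat the exterior of $D$ as forbidden, too. We write $d_V=\operatorname{dist}(\cdot,\mathbb R^n\setminus V)$ and denote the $(n-1)$-dimensional Hausdorff measure by $\sigma$. The distance between two sets is the volume of their symmetric difference. Positive constants $C$ and $c$ may change from line to line, but do not depend on the mesh size or the step lengths.

### 1.1. Shape Evolutions

We use the Hopf–Lax description of moving fronts from [13].

**Definition 1.1.** Let $\Omega\subset U$ be open with boundary $\Gamma$, and let $F$ be Lipschitz with compact support in $U$. The length of a path $\xi$ is $\int|\xi'|/|F(\xi)|$. Let $T(x)$ be the resulting distance from $x$ to $\Omega$ if $F(x)>0$, and to $\mathbb R^n\setminus\Omega$ if $F(x)<0$. We set $\Omega_0=\Omega$ and, for $t>0$,
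$$\Omega_t=\{F>0,\ T<t\}\cup\{F<0,\ T>t\}\cup(\Omega\cap\{F=0\}),\qquad \Gamma_t=\partial\Omega_t .$$

Where it is finite, $T$ is locally Lipschitz, and $|\nabla T|=1/|F|$ almost everywhere on $\{0<T<\infty\}$. Also, $(\Omega_t)_s=\Omega_{t+s}$. If $F$ is $L$-Lipschitz, then $|F|$ changes by at most a factor $e^{Lt}$ along a path of length $t$. Hence $\Omega_t$ is open and
$$(\Omega_t\,\Delta\,\Omega)\cup\Gamma_t\subset\{\operatorname{dist}(\cdot,\Gamma)\le te^{Lt}|F|\}.\tag{1}$$

To iterate, we need a class of sets that is preserved by the evolution.

**Definition 1.2.** Let $\mathcal P(\Gamma)$ be the supremum of $\sum_i r_i^{n-1}$ over finite families of disjoint balls with centres on $\Gamma$ and radii $r_i\le1$. A *shape* is an open set $\Omega$ with $\overline\Omega\subset U$ and $\mathcal P(\Gamma)<\infty$.

Every Lipschitz open set with closure in $U$ is a shape. Maximal packings by equal balls give $\sigma(\Gamma)\le C\mathcal P(\Gamma)$. Thus shapes have finite perimeter, and $|D\chi_\Omega|\le\sigma|_\Gamma$ (see Proposition 3.62 in [2]). The next proof rests on a cone property, as do the perimeter estimates of [4].

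**Lemma 1.3.** *Let $\Omega$ be a shape and $0<t\le1$. Let $F$ be as above, with $|F|\le L$ and Lipschitz constant $L$. Then $\Omega_t$ is a shape, and $\mathcal P(\Gamma_t)\le C(n,L)\,\mathcal P(\Gamma)$. If speeds $F_j$ with the same bounds converge uniformly to $F$, the evolved sets converge in measure.*

*Proof.* By subdividing time, we may assume $Lt\le\kappa$ for a small $\kappa=\kappa(n)$. Then $s=t|F|$ is $\kappa$-Lipschitz and at most $\kappa$. By (1), $\operatorname{dist}(x,\Gamma)\le2s(x)$ on $\Gamma_t$.

Let $x\in\Gamma_t$ and $s(x)>0$, so that $T(x)=t$. Rescale such that $t=|F(x)|=1$. Take a shortest path $\xi\colon[0,1]\to\mathbb R^n$ from $y\in\Gamma$ to $x$, with $|\xi'|=|F(\xi)|=1+O(\kappa)$. Comparison with the straight segment gives $|x-y|\ge1/2$. For $|v|\le1$, the path $u\mapsto\xi(u)+uv$ shows
$$T(x+v)\le1+(x-y)\cdot v+C\kappa|v|+C|v|^2 .$$
In the original scale, $\Gamma_t\setminus\{x\}$ therefore misses a cone with vertex $x$, half-angle $\pi/3$ and height $cs(x)$.

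Now take disjoint balls $B_{r_i}(x_i)$ centred on $\Gamma_t$. Each one with $r_i\ge4s(x_i)$ contains a ball of radius $r_i/2$ centred on $\Gamma$. These balls contribute at most $2^{n-1}\mathcal P(\Gamma)$.

For the others, Vitali's lemma provides disjoint balls $B_{s_j}(y_j)$, with $y_j\in\Gamma$ and $s_j=s(y_j)>0$, whose fivefold enlargements cover $\Gamma\cap\{s>0\}$. Each remaining $x_i$ lies in some $B_{10s_j}(y_j)$, where $s$ is comparable to $s_j$. Split the centres in this ball into $C(n)$ classes, each with diameter below the cone heights and with cone axes within $\pi/12$ of one direction. Projection along that direction shrinks distances within a class by at most a factor $\sqrt2$. The $(n-1)$-dimensional balls of radii $r_i/\sqrt2$ around the projected centres are thus disjoint. Hence each class contributes at most $Cs_j^{n-1}$, and $\sum_js_j^{n-1}\le\mathcal P(\Gamma)$.

For the last claim, let $F(x)\ne0$. Paths from $x$ of length at most two stay in a region where $F_j/F\to1$ uniformly. Thus $\min(T_j(x),2)\to\min(T(x),2)$. If $F(x)=0$ and $x\notin\Gamma$, then (1) shows that $x$ is unaffected by the evolution for large $j$. As $\Gamma\cup\{T=t\}$ is a null set, the characteristic functions converge almost everywhere. □

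### 1.2. Region-Based Costs

We identify sets with their characteristic functions. These lie in $\mathcal K=\{\rho\in\mathrm L^\infty(U)\mid0\le\rho\le1\}$, which is compact in the weak-* topology. The following is assumed throughout.

**Assumption 1.4.** The cost $J$ is defined on $\mathcal K$. There are a closed null set $Z$, a constant $\Lambda$ and functions $f_\rho\colon U\setminus Z\to[-\Lambda,\Lambda]$, $\Lambda$-Lipschitz on each component of $U\setminus Z$, such that
$$J(\rho')-J(\rho)=\int_Uf_{\rho,\rho'}\,(\rho'-\rho)\,dx,\qquad f_{\rho,\rho'}=\int_0^1f_{\rho+s(\rho'-\rho)}\,ds.\tag{2}$$
The map $\rho\mapsto f_\rho$ is continuous from the weak-* to the uniform topology.

In particular, $J$ is weak-* continuous. Examples are $J(\rho)=\Phi(\int\rho w\,dx)$ with $\Phi\in\mathrm C^2(\mathbb R^m)$ and piecewise Lipschitz $w$. The cost (11) of [15] and the Chan–Vese cost [9] without perimeter have this form away from their singular configurations, and $Z$ consists of the edges of the image. Section 6 shows how to cut such singularities off. Another example is the tracking cost
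$$J(\rho)=\tfrac12\|y_\rho-y_d\|^2_{\mathrm L^2(D)},\qquad-\Delta y_\rho=\rho\ \text{ in }D,\quad y_\rho=0\ \text{ on }\partial D,\tag{3}$$
with smooth $D$ and bounded $y_d$.

### 1.3. Discrete Speed Fields

For a fixed $\beta>0$, let
$$\langle F,H\rangle=\int_U(FH+\beta\,\nabla F\cdot\nabla H)\,dx .$$
The associated norm is $\|F\|$, and $\|F\|_A$ is its restriction to a set $A$. For $0<h\le1$, let $\mathcal H_h$ consist of the continuous, piecewise multilinear functions on the grid $h\mathbb Z^n$ that have compact support in $U$.

Nodal interpolation $I_h$ preserves positivity, and $|F|\le I_h|F|$ for $F\in\mathcal H_h$. On a grid cube, both $h\sup|\nabla F|$ and $h^{1-n/2}\|\nabla F\|_{\mathrm L^2}$ are comparable to the largest difference of nodal values. Consequently,
$$\|I_h(\varphi|F|)\|\le C\|\varphi\|_{\mathrm W^{1,\infty}(U)}\|F\|.\tag{4}$$

## 2. Explicit and Self-Consistent Descent Steps

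Both methods below determine a speed $F\in\mathcal H_h$ from an equation
$$\langle F,H\rangle=-\int_UgH\,d\mu\qquad\text{for all }H\in\mathcal H_h.\tag{5}$$
The function $g$ is one of the densities in (2). On $Z$, where these are undefined, it may take any Borel measurable values in $[-\Lambda,\Lambda]$. The first method is Algorithm 1 of [15] with discrete speeds and a fixed Armijo parameter $\alpha\in(0,1)$.

> **Algorithm 1** Explicit descent step.
>
> **Require:** $\Omega$ is a shape
> **Ensure:** $\Omega^+$ is a shape
> 1. solve (5) with $g=f_\Omega$ and $\mu=\sigma|_\Gamma$
> 2. choose $t\in[0,1]$ with $J(\Omega_t)\le J(\Omega)-\alpha t\|F\|^2$
> 3. $\Omega^+\leftarrow\Omega_t$

The boundary integral changes abruptly when fronts collide or cross an edge. We therefore average it over the step. Given $F$ and $t\in(0,1]$, set
$$\rho=\frac1t\int_0^t\chi_{\Omega_s}\,ds,\qquad g=f_{\Omega,\Omega_t},\qquad S=\Omega\,\Delta\,\Omega_t.\tag{6}$$
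By Lemma 1.3, $\rho$ has bounded variation. It agrees with $\chi_\Omega$ outside the swept region $S$. It equals $(1-T/t)^+$ on $\{F>0\}$ and $\min(1,T/t)$ on $\{F<0\}$. Hence
$$tF|\nabla\rho|=\chi_{\Omega_t}-\chi_\Omega\qquad\text{a. e. on }\{F\ne0\}.\tag{7}$$
On this set, the coarea formula identifies $|D\rho|$ with the time average of the surface measures of the fronts.

**Definition 2.1.** A speed $F\in\mathcal H_h$ is *self-consistent* for $\Omega$ and $t$ if (5) holds with $g$ from (6) and a finite measure $\mu\ge|D\rho|$ that agrees with $|D\rho|$ outside $\Gamma\cap\{F=0\}$.

The freedom in $\mu$ concerns only boundary points that do not move. Like the freedom in $g$ on $Z$, it plays the role of a subdifferential. All our results hold for every self-consistent speed.

> **Algorithm 2** Self-consistent descent step.
>
> **Require:** $\Omega$ is a shape, $t\in(0,1]$
> **Ensure:** $\Omega^+$ is a shape
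> 1. find a self-consistent speed $F$ for $\Omega$ and $t$
> 2. $\Omega^+\leftarrow\Omega_t$

No line search is needed. Indeed, (7), (2) and the choice $H=F$ in (5) give
$$tF\,d\mu=(\chi_{\Omega^+}-\chi_\Omega)\,dx,\qquad J(\Omega^+)=J(\Omega)-t\|F\|^2.\tag{8}$$

**Theorem 2.2.** *A self-consistent speed exists for every shape $\Omega$ and all $t,h\in(0,1]$.*

*Proof.* Fix $R>0$ with $tR^2>\max J-\min J$. Since $\mathcal H_h$ is finite-dimensional, Lemma 1.3 applies with a single $L$ to all $F$ with $\|F\|\le R$. It bounds the total variation of $\rho$ by some number $m$.

For such $F$, let $\mathcal M(F)$ consist of the pairs of measures $(\mu,\nu)$ with the following properties:

- $\mu$ has mass at most $m$ and is supported in $\{\operatorname{dist}(\cdot,\Gamma)\le e^L|F|\}$,
- $\mu\ge|D\rho|$ and $tF\,d\mu=(\chi_{\Omega_t}-\chi_\Omega)\,dx$,
- $|\nu|\le\Lambda\mu$, and $\nu=g\mu$ on $U\setminus Z$.

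This set is convex. By (1) and (7), it contains a pair with $\mu=|D\rho|$. All supports lie in one compact subset of $U$.

By Lemma 1.3 and Assumption 1.4, $\rho$ and $\chi_{\Omega_t}$ depend continuously on $F$ in $\mathrm L^1$, and $g$ does so uniformly. Together with lower semicontinuity of the total variation, this shows that all listed properties pass to weak-* limits when $F_j\to F$. Let $\Psi(F)\subset\mathcal H_h$ be the set of Riesz representatives of $-\nu$ for $(\mu,\nu)\in\mathcal M(F)$. Then $\Psi$ is bounded, has non-empty convex values and has a closed graph.

Let $\widehat F$ denote the radial projection of $F$ onto the ball of radius $R$. Kakutani's theorem gives $F\in\Psi(\widehat F)$. If $\|F\|>R$, then
$$R^2<\langle F,\widehat F\rangle=-\int\widehat F\,d\nu\le\frac{\max J-\min J}{t}$$
by (2), a contradiction. Thus $F\in\Psi(F)$. By (7), $\mu=|D\rho|$ on $\{F\ne0\}$, and both measures vanish on $\{F=0\}\setminus\Gamma$. So $F$ is self-consistent. □

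## 3. A Gradient Inequality for Arbitrary Shapes

Where $g$ has one sign, different pieces of the boundary cannot cancel in (5). We exploit this with test functions of the form $|Y|$, where the vector field $Y$ has prescribed divergence. It is essential that taking the modulus does not increase the $\mathrm H^1$ norm.

**Definition 3.1.** Let $\gamma\in\{0,1\}$. A *cell of order $\gamma$* for $g$ is a connected Lipschitz open set $V\subset U$ on which $g$ is $\Lambda$-Lipschitz and $d_V^\gamma/\Lambda\le|g|\le\Lambda$. We put $\theta=2$ if $\gamma=0$ and $\theta=4/3$ if $\gamma=1$.

In this section, constants depend only on $U$, $\beta$, $\Lambda$ and the Lipschitz character of $V$. For measurable $E\subset V$, we have
$$\int_E|g|\,dx\le C\Big(\int_Eg^2\,dx\Big)^{\theta/2},\qquad\operatorname{vol}(E)^{1+\gamma}\le C\int_E|g|\,dx.\tag{9}$$
This is clear for $\gamma=0$. For $\gamma=1$, split $E$ at $|g|=s$, use $\operatorname{vol}(V\cap\{|g|<s\})\le Cs$ and optimise $s$.

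We recall two classical facts.

*The divergence equation* [5]. If $Q$ is a ball and $p\in\mathrm L^2(Q)$ has mean zero, there is $Y\in\mathrm H^1_0(Q;\mathbb R^n)$ with $\operatorname{div}Y=p$ and $\|\nabla Y\|_{\mathrm L^2}\le C(n)\|p\|_{\mathrm L^2}$.

*Whitney chains* (see Section 3 of [11]). There are a constant $N\ge4$ and a covering of $V$ by balls $Q$, of radii $r_Q$ comparable to $d_V$ on $Q$, with these properties:

- We have $4Q\subset V$, and the balls $2Q$ have bounded overlap.
- Each $Q$ is joined to a fixed central ball $Q_0$ by distinct balls $Q_0,\dots,Q_l=Q$ of the covering.
- These satisfy $Q\subset NQ_j$, and $Q_j\cap Q_{j+1}$ fills at least the fraction $1/N$ of both balls.

Put $g_Q=\inf_{2Q}|g|$. Since $g_Q\ge cr_Q$ and $g$ is Lipschitz,
$$|g|\le Cg_Q\qquad\text{on }V\cap NQ.\tag{10}$$

For the rest of this section, let $V$ be a cell for $g$, let $\rho\in\mathcal K$ have bounded variation, and let $F$ solve (5) with any finite measure $\mu\ge|D\rho|$. As $g$ has one sign on $V$,
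$$\int|g|H\,d|D\rho|\le|\langle F,H\rangle|\qquad\text{if }0\le H\in\mathcal H_h\text{ is supported in }V.\tag{11}$$
Let $M_r$ denote averaging over balls of radius $r$. We set $\rho_h=M_h\rho$ and write $c_Q$ for the mean of $\rho_h$ on $Q$.

**Lemma 3.2.** *If $r_Q\ge4nh$, then $g_Q\|\rho_h-c_Q\|_{\mathrm L^2(Q)}\le C\|F\|_{2Q}$.*

*Proof.* Solve $\operatorname{div}Y=\rho_h-c_Q$ on $Q$ as above, and extend $Y$ by zero. The function $H=I_h(M_{2nh}|Y|)$ is non-negative and supported in $2Q$.

If $z$ is a vertex of a grid cube containing $x$, then $B_h(x)\subset B_{2nh}(z)$. Hence $M_h|Y|\le CH$. On each grid cube, $|\nabla H|$ is at most $Ch^{-n/2}$ times the $\mathrm L^2$ norm of $\nabla Y$ over a $Ch$-neighbourhood of the cube. Summation and Poincaré's inequality give $\|H\|\le C\|\nabla Y\|_{\mathrm L^2}$. By (11),
$$\|\rho_h-c_Q\|^2_{\mathrm L^2(Q)}=\int\rho_h\operatorname{div}Y\,dx=-\int M_hY\cdot dD\rho\le C\int H\,d|D\rho|\le\frac{C}{g_Q}\|F\|_{2Q}\|\rho_h-c_Q\|_{\mathrm L^2(Q)}.$$
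□

**Theorem 3.3.** *Let $b\in\{0,1\}$, and assume that $\rho=b$ on at least half of $V$. Then*
$$\int_{V\cap\{|\rho-b|\ge1/4\}}|g|\,dx\le C\big(\|F\|^\theta+h\big).$$

*Proof.* We may assume that $\|F\|\le1$ and that $h$ is small. Let $V'$ be the union of the balls with $r_Q\ge4nNh$. Then $\operatorname{vol}(V\setminus V')\le Ch$, and Lemma 3.2 applies to all members of their chains.

Put $a_Q=\operatorname{vol}(Q)^{-1/2}\|F\|_{2Q}$ and $c_0=c_{Q_0}$. The overlap of consecutive balls gives
$$|c_{Q_j}-c_{Q_{j+1}}|\le C\big(a_{Q_j}/g_{Q_j}+a_{Q_{j+1}}/g_{Q_{j+1}}\big).$$
We sum along the chain and use (10). On each of the balls $Q$ that make up $V'$, this yields
$$|g|\,|c_Q-c_0|\le C\sum_Ra_R\chi_{NR},$$
where $R$ runs through the covering.

If $0\le p\in\mathrm L^2$ has maximal function $p^*$, then $\int_{NR}p\le C\int_Rp^*$. Duality, the maximal theorem and bounded overlap therefore show
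$$\Big\|\sum_Ra_R\chi_{NR}\Big\|_{\mathrm L^2}\le C\Big\|\sum_Ra_R\chi_R\Big\|_{\mathrm L^2}\le C\|F\|.$$
Adding the local estimates of Lemma 3.2, we obtain
$$\int_{V'}g^2(\rho_h-c_0)^2\,dx\le C\|F\|^2.\tag{12}$$

Next, we remove the averaging. The function $H=I_h\min\big(1,(d_V/(nh)-2)^+\big)$ is supported in $V$, equals one on $\{d_V\ge4nh\}$, and satisfies $\|H\|^2\le C/h$. On $V'$ we have $d_V\ge12nh$, and $|g|$ changes by a bounded factor over distances $h$. The usual mollification estimate in BV and (11) give
$$\int_{V'}|g|\,|\rho-\rho_h|\,dx\le Ch\int|g|H\,d|D\rho|\le C\sqrt h\,\|F\|\le C(\|F\|^2+h).\tag{13}$$

Where $|\rho-c_0|\ge1/8$, one of $|\rho_h-c_0|$ and $|\rho-\rho_h|$ is at least $1/16$. Thus (9), (12) and (13) imply
$$\int_{V\cap\{|\rho-c_0|\ge1/8\}}|g|\,dx\le C(\|F\|^\theta+h).$$
If $|b-c_0|<1/8$, the claim follows. Otherwise, this integral extends over at least half of $V$. Then (9) gives $\|F\|^\theta+h\ge c$, and the claim is trivial. □

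For a characteristic function, one of the two values of $b$ is always admissible. Also, $\|F\|\le\|G\|$ if $G\in\mathrm H_0^1(U)$ is the exact gradient. Letting $h\to0$ gives the inequality stated in the introduction.

## 4. The Forbidden Region as a Barrier

Fix an initial shape $\Omega^0$ and set $\mathcal K_0=\{\rho\in\mathcal K\mid J(\rho)\le J(\Omega^0)\}$. We denote the iterates, speeds and step lengths by $\Omega^k$, $F_k$ and $t_k$.

Contact with $\partial U$ is not optimal where the density is positive, since retreating would lower the cost. The gradient does not detect this. We show that the iteration nevertheless stays away from such contact.

**Definition 4.1.** A point $x_0\in\partial U$ is *repelling* if it has a neighbourhood $W$ in which $\partial U$ is of class $\mathrm C^2$, such that $Z\cap U\cap W=\emptyset$ and $f_{\rho,\rho'}\ge c>0$ on $U\cap W$ for all $\rho,\rho'\in\mathcal K_0$.

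We shrink $W$ so that $U\cap W$ is connected and $d_U$ has bounded second derivatives there. Choose $0\le\varphi\in\mathrm C_c^\infty(W)$ with $\varphi=1$ near $x_0$, and define
$$\mathcal B(\Omega)=\int_\Omega\frac{\varphi}{d_h}\,dx,\qquad d_h=d_U+\sqrt h.$$
If $\Omega$ fills $U\cap W$ up to a small gap of width $a\ge\sqrt h$, this quantity is of order $\log(1/a)$.

**Lemma 4.2.** *For small $h$, every step of Algorithm 2 from a shape $\Omega\in\mathcal K_0$ satisfies*
$$\mathcal B(\Omega^+)-\mathcal B(\Omega)\le C\big(J(\Omega)-J(\Omega^+)\big).$$

*Proof.* Set $\phi=\varphi/g\ge0$, $\psi=\phi/d_h$ and $R=\psi F-I_h(\psi F)$. Then $|\nabla\phi|\le C$ and $|\nabla\psi|\le C/h$. By (8) and (5),
$$\frac{\mathcal B(\Omega^+)-\mathcal B(\Omega)}{t}=\int g\psi F\,d\mu=-\langle F,\psi F\rangle+\langle F,R\rangle+\int gR\,d\mu .$$
In view of (8), it suffices to bound each term by $C\|F\|^2$.

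Put $w=F/d_h$. Hardy's inequality on the Lipschitz set $U$ gives $\|w\|_{\mathrm L^2}\le C\|F\|$. We have
$$\nabla F\cdot\nabla(\phi w)=\phi d_h|\nabla w|^2+\tfrac12\phi\nabla d_U\cdot\nabla(w^2)+w\nabla F\cdot\nabla\phi .$$
The first summand is non-negative. We integrate the second by parts, noting that $\operatorname{div}(\phi\nabla d_U)$ is bounded. This shows $\langle F,\psi F\rangle\ge-C\|F\|^2$.

Next, consider a grid cube $K\subset U\cap W$ with nodal basis functions $\lambda_z$ and a fixed vertex $z_0$. On it,
$$R=\sum_z\lambda_zF(z)\big(\psi-\psi(z)\big)=F(z_0)(\psi-I_h\psi)+\sum_z\lambda_z\big(F(z)-F(z_0)\big)\big(\psi-\psi(z)\big).$$
The gradient of the last sum is at most $C\sup_K|\nabla F|$. Writing $\psi=\phi(z_0)/d_h+(\phi-\phi(z_0))/d_h$, we also find
$$|\nabla(\psi-I_h\psi)|\le C(hd_h^{-3}+d_h^{-1})\le C/d_h .$$
The function $d_h$ changes by a bounded factor on $K$. Thus $\|R\|\le C(\|F\|+\|w\|_{\mathrm L^2})\le C\|F\|$, which bounds the second term.

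Finally, choose $0\le\tilde\varphi\in\mathrm C_c^\infty(W)$ equal to one near the support of $\varphi$. The first formula for $R$ gives $|R|\le CI_h(\tilde\varphi|F|)$. Since $g>0$ on $U\cap W$, (5) and (4) yield $\int gR\,d\mu\le C\|F\|^2$. □

**Definition 4.3.** A measurable set $\Omega\subset U$ is *stationary* if $\chi_\Omega$ is almost everywhere constant on each component of $\{x\in U\setminus Z\mid f_\Omega(x)\ne0\}$. Let $\Sigma$ consist of the stationary sets in $\mathcal K_0$ that have measure zero near every repelling point.

For $J(\Omega)=\int_\Omega f\,dx$ with Lipschitz $f$, the last requirement is the sign condition on the multiplier along the $\mathrm C^2$ part of $\partial U$.

**Theorem 4.4.** *Assume that $f_{\rho,\rho'}\ne0$ almost everywhere for all $\rho,\rho'\in\mathcal K_0$. For every $\epsilon>0$, there are $h_0>0$ and $M<\infty$ such that every run of Algorithm 2 from $\Omega^0$ with $h\le h_0$ satisfies*
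$$\sum_{k:\ \operatorname{dist}(\Omega^k,\Sigma)\ge\epsilon}t_k\le M .$$

*Proof.* By (8), it suffices to bound $\|F_k\|$ from below for the indices in the sum. If this were impossible, there would be a sequence of steps, taken from runs with $h\to0$, with $\|F\|\to0$ and $\operatorname{dist}(\Omega,\Sigma)\ge\epsilon$. Along a subsequence, $\Omega$ and $\Omega^+$ converge weak-* to some $\rho_0,\rho_1\in\mathcal K_0$. Then $g\to g_\infty=f_{\rho_0,\rho_1}$ uniformly.

Let $Q$ be a ball with closure in $\{x\in U\setminus Z\mid g_\infty(x)\ne0\}$. Let $\zeta\ge0$ be a cut-off function that equals one near $\overline Q$ and is supported in a slightly larger such ball. Testing (5) with $I_h\zeta$ and $I_h(\zeta|F|)$, and using (4) and (8), we get
$$|D\rho|(Q)\le C\|F\|,\qquad\operatorname{vol}(S\cap Q)\le C\|F\|^2 .$$
Outside $S$, the functions $\rho$, $\chi_\Omega$ and $\chi_{\Omega^+}$ coincide. By Poincaré's inequality in BV, all three converge in $\mathrm L^1(Q)$ to the same constant, which must be zero or one.

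Such balls cover almost all of $U$. Hence $\Omega$ and $\Omega^+$ converge in measure to one set $\Omega^\infty$. It follows that $g_\infty=f_{\Omega^\infty}$, so $\Omega^\infty$ is stationary.

Let $x_0$ be repelling. Since $\overline{\Omega^0}\subset U$, Lemma 4.2 bounds $\mathcal B$ along all runs, uniformly for small $h$. Fatou's lemma gives $\int_{\Omega^\infty}\varphi/d_U\,dx<\infty$. But $\chi_{\Omega^\infty}$ is constant on $U\cap W$, and $\int_U\varphi/d_U\,dx=\infty$. The constant is therefore zero. Thus $\Omega^\infty\in\Sigma$, a contradiction. □

## 5. Rates of Convergence

To quantify the convergence, we need a non-degeneracy condition at the solution. Its two cases correspond to a sharp edge and to a continuous transition.

**Assumption 5.1.** The set $\Omega^*$ is the unique minimiser of $J$ on $\mathcal K$, and $\Omega^*=\{f^*<0\}$ with $f^*=f_{\Omega^*}$. In addition, one of the following holds.

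**(E)** The sets $V_-=\Omega^*$ and $V_+=U\setminus\overline{\Omega^*}$ are Lipschitz and do not meet $Z$. Moreover, $\pm f^*\ge c>0$ on $V_\pm$. We put $\theta=2$.

**(T)** We have $Z=\emptyset$ and $\|f_\rho-f_{\rho'}\|_\infty\le\Lambda\|\rho-\rho'\|_{\mathrm L^1}$. For all $\rho,\rho'$ near $\Omega^*$ in $\mathrm L^1$, the set $U$ is, up to a null set, a disjoint union of cells of order one for $g=f_{\rho,\rho'}$, with uniform Lipschitz character. Moreover, $P=\{g<0\}$ satisfies
$$\operatorname{vol}(P\,\Delta\,\Omega^*)\le\Lambda\|g-f_P\|_\infty.\tag{14}$$
We put $\theta=4/3$.

Let us indicate how (T) is checked. Suppose that $\rho\mapsto f_\rho$ is continuous into $\mathrm C^1(\overline U)$ and that zero is a regular value of $f^*$ on $\overline U$. Suppose also that $\{f^*=0\}$ meets $\partial U$ only transversally, in its $\mathrm C^1$ part. The condition on the cells then follows from the implicit function theorem.

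Estimate (14) is automatic for convex $J$, after enlarging $\Lambda$. Indeed, (9) and monotonicity of the derivative give
$$c\operatorname{vol}(P\,\Delta\,\Omega^*)^2\le\int(f^*-g)(\chi_P-\chi_{\Omega^*})\,dx\le\int(f_P-g)(\chi_P-\chi_{\Omega^*})\,dx .$$
So (T) covers the tracking problem (3) for $n\le3$ whenever the optimal adjoint state has such a zero set.

We now pass from Theorem 3.3 to an estimate of the cost. The main additional task is to control the swept region.

**Lemma 5.2.** *Let Assumption 5.1 hold. There is $\delta>0$ such that every step of Algorithm 1 or Algorithm 2, with $\Omega$ and $\Omega^+$ within distance $\delta$ of $\Omega^*$, satisfies*
$$J(\Omega^+)-J(\Omega^*)\le C\big(\|F\|^\theta+h\big).$$

*Proof.* For Algorithm 2, use (6) and put $\Omega'=\Omega^+$. For Algorithm 1, put $\Omega'=\Omega$, $\rho=\chi_\Omega$ and $S=\emptyset$. In both cases, $g=f_{\Omega,\Omega'}$ and $J(\Omega^+)\le J(\Omega')$. Write
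$$\eta=\|F\|^\theta+h,\qquad P=\{g<0\},\qquad E=\{|\rho-\chi_P|\ge1/4\}.$$

For small $\delta$, the function $g$ is uniformly close to $f^*$. In case (E), $P=\Omega^*$ up to a null set, and the components of $V_\pm$ are cells of order zero after enlarging $\Lambda$. In case (T), the set $P\,\Delta\,\Omega^*\subset\{|g|\le\|g-f^*\|_\infty\}$ has small measure. The volumes of the cells are bounded below, so $\rho=\chi_P$ on at least half of each. Theorem 3.3 gives $\int_E|g|\,dx\le C\eta$. We claim that also
$$\int_S|g|\,dx\le C\eta.\tag{15}$$
This needs proof only for Algorithm 2.

*Proof of (15) in case (T).* Let $H=I_h(\varphi|F|)$ with $\varphi=\operatorname{sgn}(g)(|g|-n\Lambda h)^+$. On a grid cube in $U$, the function $g$ varies by at most $n\Lambda h$. Hence $gH\ge0$ everywhere, and $gH\ge g^2|F|/2$ where $|g|\ge4n\Lambda h$. By (8), (5) and (4),
$$\int_{S\cap\{|g|\ge4n\Lambda h\}}g^2\,dx\le2t\int gH\,d\mu\le C\|F\|^2 .$$
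Now (9) gives (15).

*Proof of (15) in case (E).* Let $d=\operatorname{dist}(\cdot,\partial V_-)$. Define $H\in\mathcal H_h$ by the nodal values
$$\pm\min\big(|F|,\ (d-nh)^+/t\big)\quad\text{in }V_\pm,$$
and zero elsewhere. It vanishes on all grid cubes that meet $\partial V_-$, so $gH\ge c|H|$. Let $A$ be the union of the grid cubes with a vertex at which $t|F|>(d-nh)^+$. Outside $A$, we have $|H|\ge|F|$. Comparing differences of nodal values gives $\|H\|\le C(\|F\|+\operatorname{vol}(A)^{1/2}/t)$. By (8) and (5),
$$\operatorname{vol}(S)\le\operatorname{vol}(A)+Ct\|F\|\,\|H\|\le C\big(\operatorname{vol}(A)+\|F\|^2\big).\tag{16}$$

The cubes on which $\sup|\nabla F|>1$ have total volume at most $C\|F\|^2$. The remaining cubes of $A$ lie in $\{d\le Ch\}\cup\{d\le2t|F|\}$. The first of these sets has volume at most $Ch$.

To measure the second, work in a Lipschitz chart of $\partial V_-$. At vertical distance $s$ from a boundary point $y$, we have $s\le Cd$ and $|F|\le|F(y)|+\sqrt s\,q(y)$, where $q(y)^2$ is the integral of $|\nabla F|^2$ over the vertical line. So $d\le2t|F|$ implies $s\le Ct|F(y)|+Cq(y)^2$. We integrate over $y$. Away from the charts, $d\ge c$ and Chebyshev's inequality applies. Altogether,
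$$\operatorname{vol}(A)\le C\Big(t\int_{\partial V_-}|F|\,d\sigma+\|F\|^2+h\Big).\tag{17}$$

It remains to bound the trace. With $\zeta(s)=\min(1,(4s-1)^+)$, put
$$u_+=t|F|\,\zeta(\rho),\qquad u_-=t|F|\,\zeta(1-\rho).$$
Then $u_++u_-\ge t|F|$. By (7), both functions are Lipschitz, and
$$|u_\pm|+|\nabla u_\pm|\le C(1+|F|+|\nabla F|)\chi_E\qquad\text{a. e. on }V_\pm .$$
Since $U\cap\partial V_-\subset\partial V_+$, the $\mathrm W^{1,1}$ trace inequalities on $V_\pm$ yield
$$t\int_{\partial V_-}|F|\,d\sigma\le C\big(\operatorname{vol}(E)+\|F\|^2\big)\le C\eta .$$
With (16) and (17), this proves (15).

*Conclusion.* Both $\Omega\,\Delta\,P$ and $\Omega'\,\Delta\,P$ lie in $E\cup S$. In case (E), we get $\operatorname{vol}(\Omega'\,\Delta\,\Omega^*)\le C\eta$, and (2) finishes the proof.

In case (T), (9) shows that $\Omega$ and $\Omega'$ are within distance $C\sqrt\eta$ of $P$. Hence $\|g-f_P\|_\infty\le C\sqrt\eta$. By (14), $\Omega^*$ is within distance $C\sqrt\eta$ of $P$ as well. Therefore $\|f_{\Omega^*,\Omega'}-g\|_\infty\le C\sqrt\eta$. Since $P$ minimises the integral of $g$ among all sets,
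$$J(\Omega')-J(\Omega^*)\le\int g(\chi_{\Omega'}-\chi_{\Omega^*})\,dx+C\eta\le\int g(\chi_{\Omega'}-\chi_P)\,dx+C\eta\le C\eta .$$
□

We can now prove the main result. Let $s_k=t_0+\dots+t_{k-1}$. By Theorem 2.2, Algorithm 2 can always be run with $s_k=k$.

**Theorem 5.3.** *Let Assumptions 1.4 and 5.1 hold. The estimate*
$$J(\Omega^k)-J(\Omega^*)\le C\begin{cases}e^{-cs_k}+h&\text{in case (E)},\\(1+s_k)^{-2}+h&\text{in case (T)}\end{cases}\tag{18}$$
*holds for all $k$, with constants independent of $h$ and of the step lengths, in each of the following situations.*

*(a) Algorithm 1 or Algorithm 2 is started from any shape with $J(\Omega^0)\le J(\Omega^*)+\epsilon_0$. Here $\epsilon_0>0$, $C$ and $c$ do not depend on $\Omega^0$.*

*(b) Algorithm 2 is started from any shape $\Omega^0$ for which the hypothesis of Theorem 4.4 holds and $\Sigma=\{\Omega^*\}$, and $h\le h_0$. Here $h_0>0$ and $C$ may depend on $\Omega^0$.*

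*Proof.* (a) Every minimising sequence converges weak-* to $\chi_{\Omega^*}$. As the limit is a characteristic function, the convergence is in $\mathrm L^1$. For small $\epsilon_0$, all iterates thus lie within distance $\delta$ of $\Omega^*$.

Let $C_1$ be the constant of Lemma 5.2, and put $a_k=(J(\Omega^k)-J(\Omega^*)-C_1h)^+$. This sequence is bounded and non-increasing. As long as $a_{k+1}>0$,
$$a_k-a_{k+1}\ge\alpha t_k\|F_k\|^2\ge ct_ka_{k+1}^{2/\theta}.$$
For $\theta=2$, this gives $a_{k+1}\le a_k/(1+ct_k)\le e^{-c't_k}a_k$. For $\theta=4/3$, it gives
$$a_{k+1}^{-1/2}-a_k^{-1/2}\ge a_{k+1}^{-1/2}\Big(1-\big(1+ct_ka_{k+1}^{1/2}\big)^{-1/2}\Big)\ge c't_k .$$
In both cases, (18) follows.

(b) Apply Theorem 4.4 with $\epsilon=\epsilon_0/\Lambda$. Up to and including the first iterate at distance less than $\epsilon$ from $\Omega^*$, we have $s_k\le M$. For these indices, (18) holds with a large $C$. From that iterate on, part (a) applies by (2). □

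In case (E), formula (2) and uniqueness of the minimiser give $J(\Omega)-J(\Omega^*)\ge c\operatorname{vol}(\Omega\,\Delta\,\Omega^*)$. So (18) also bounds the error in the shape.

## 6. Examples

We first verify the global hypotheses for two segmentation costs. Let the object $V\subset U$ be connected, and let $V$ and $U\setminus\overline V$ be non-empty Lipschitz open sets. The first cost is $J(\Omega)=\int_\Omega f\,dx$, where $f$ is Lipschitz on each of these sets, $f\le-c$ on $V$ and $f\ge c$ on $U\setminus\overline V$.

For the second, let $c_1$ and $c_2$ be the means of the image $u=\chi_V$ with weights $\rho$ and $1-\rho$. Let $\bar u$ be its mean over $U$, and set
$$J(\rho)=-\ell(\rho)\,(c_1-c_2)^+,\qquad\ell(\rho)=\int_U\rho\,(u-\bar u)\,dx,$$
with $J(0)=J(1)=0$. Up to a constant, this is the Chan–Vese cost without perimeter, with the bright phase labelled as the object. It is a smooth function of two moments wherever it is negative. To satisfy Assumption 1.4, we compose it with a smooth non-decreasing function that is constant near zero and equal to the identity below a small negative level.

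**Corollary 6.1.** *Suppose that every component of $U\setminus\overline V$ has a boundary point in $\partial U\setminus\overline V$ near which $\partial U$ is of class $\mathrm C^2$. For either cost, let $\Omega^0$ be any shape with $J(\Omega^0)<0$, for instance an arbitrarily small ball in $V$. Then, for small $h$, Algorithm 2 with unit steps satisfies*
$$\operatorname{vol}(\Omega^k\,\Delta\,V)\le C(e^{-ck}+h).$$

*Proof.* Consider the second cost. Its sublevel set $\mathcal K_0$ lies in the convex set $\{\ell\ge|J(\Omega^0)|\}$, which also contains $V$. There we have $c_1-c_2\ge c$ and $J\le-c$, so the truncation can be chosen to be inactive. The density
$$f_\rho=(c_1-c_2)(c_1+c_2-2u)$$
is at most $-(c_1-c_2)^2$ on $V$ and at least $(c_1-c_2)^2$ outside.

Thus both costs have the unique minimiser $V$ and satisfy (E) with $Z=\partial V$. The densities $f_{\rho,\rho'}$ have fixed signs on $\mathcal K_0$ and are bounded away from zero. Every stationary set in $\mathcal K_0$ is therefore a union of components of $U\setminus Z$. Each component other than $V$ borders on a repelling point. Since $\emptyset\notin\mathcal K_0$, we get $\Sigma=\{V\}$, and Theorem 5.3 applies. □

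In particular, a smooth or polygonal forbidden region inside each hole of an interior object is enough for the holes to be recovered, up to measure $O(h)$. This is a rigorous counterpart, for Algorithm 2, of the effect reported for Figure 9 in [15].

The next two examples use $U=(-1,1)$ and $J(\Omega)=\int_\Omega f\,dx$. Let $U_h$ be the interior of the union of the supports of all functions in $\mathcal H_h$, and put $m=\int_{U_h}|g|\,d\mu$. Equation (5) gives $\|F\|_\infty\le Cm$. Testing with the nodal basis then bounds the sum of the absolute jumps of $F'$ in $U_h$ by $Cm$. As $F'$ has mean zero there,
$$|F|\le Cm\,d_U.\tag{19}$$

**Example 6.2 (the explicit method can stall).** Let $f=-1$ on $(-1,0)$ and $f=1$ on $[0,1)$, and let $h\le1/8$. Start Algorithm 1 from $(-1+a_0,b_0)$, where $a_0>0$ and $a_0+|b_0|\le1/4$. The iterates are intervals $(-1+a_k,b_k)$ with cost error $a_k+|b_k|\le1/4$.

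Testing (5) with the interpolant of $(1/2-|x|)^+$ gives $\|F_k\|\ge c$. The Armijo condition thus forces $\sum_kt_k\le C$. By (19), $a_k\ge a_0e^{-C}$ for all $k$, uniformly in $h$ and for every admissible choice of step lengths. Algorithm 2, in contrast, converges linearly up to $O(h)$ by Corollary 6.1. Slow zig-zag motion at sharp edges was observed numerically in [14].

**Example 6.3 (the rates are attained).** Let $f=-d_U^\gamma$ and $\Omega^0=(-1/2,1/2)$. Then $\Omega^*=U$, and Assumption 5.1 holds with (E) for $\gamma=0$ and (T) for $\gamma=1$.

For $h^2<6\beta$, the matrix of (5) is an irreducible M-matrix. So either $F>0$ on $U_h$, or $F=0$ and $\mu(U_h)=0$. For both algorithms, the iterates are therefore growing intervals, and $m\le2a_k^\gamma$, where $a_k$ is the larger of the two gaps to $\partial U$. By (19),
$$a_{k+1}\ge a_k\exp(-Ct_ka_k^\gamma).$$
The cost error is at least $a_k^{1+\gamma}/2$. It is thus bounded below by $ce^{-Cs_k}$ for $\gamma=0$ and by $c(1+s_k)^{-2}$ for $\gamma=1$. The same argument works for larger initial intervals. For $\gamma=0$ and integer $1/h\ge2$, the iterates remain in $(-1+h,1-h)$, so the term $h$ in (18) is needed as well.

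**Example 6.4 (the exponent $4/3$).** The exponent in Theorem 3.3 is also optimal for an interface that crosses the interior. Let $U=(-1,1)^2$, $g=x_2$, $1/\epsilon\in\mathbb N$ and
$$\Omega=U\cap\{x_2<\epsilon\sin(\pi x_1/\epsilon)\}.$$
Take $\rho=\chi_\Omega$ and $\mu=|D\chi_\Omega|$ in $U$. On the upper half of $U$, the left-hand side in Theorem 3.3 equals $\epsilon^2/4$.

On each period of the curve, $g$ has mean zero with respect to arc length. The trace and Poincaré inequalities bound the contribution of one period to (5) by $C\epsilon^2$ times the $\mathrm L^2$ norm of $\nabla H$ over a square of size $C\epsilon$. Summing over the $1/\epsilon$ periods gives $\|F\|\le C\epsilon^{3/2}$. Letting $h\to0$ and then $\epsilon\to0$ excludes every exponent larger than $4/3$.

For general background on the level-set framework and on velocity regularisation, we refer to [17] and [12].
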